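# Finding the Odd Line Out: The Limit of Reliable Detection When the Clutter Comes in Hidden Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iid sequence of length $N$ with pmf $p_1$ can be located among $M$ independent sequences with pmf $p_0$ up to the rate $N^{-1}\log M=D(p_1,p_0)$. We determine how far this rate can be improved when the $M$ sequences form independent pairs. The pairing is hidden, and paired letters have a fixed, symmetric, strictly positive joint pmf $P$ on a finite alphabet. The critical rate $C(p_1,P)$ is the limit of explicit convex programs. Above it, the error of every estimator tends to one. Below it, an estimator that knows neither $p_1$ nor $P$ has error tending to zero. Unless $P$ is a product, $C$ is positive even for $p_1=p_0$, and it is constant on an open set of pmfs $p_1$. In a family of examples, $C=D+E_r(D)$, where $E_r$ is Gallager's random coding exponent.

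**Keywords:** reliable detection, strong converse, planted matching, method of types, phase transition.

## 1 Introduction

This paper starts from the phase transition of Jedynak and Karakos (2006). One sequence with pmf $p_1$, the target, is hidden among $M$ distractors with pmf $p_0$. They showed that it can be found when $N^{-1}\log M$ stays below the Kullback-Leibler distance $D(p_1,p_0)$, even if both pmfs are unknown, and that it cannot be found above this rate. Error exponents and second-order terms for such problems were later obtained by Li et al. (2014) and Zhou et al. (2020). Growing numbers of sequences were studied further by Geiger et al. (2026) and Wang (2026). All these works take the sequences to be independent.

For known pmfs, the positive half of the transition needs only a union bound. The negative half uses independence, so redundancy in the clutter may make the search easier. We study its simplest form: every distractor has one noisy twin, and nobody says which. This happens when two noisy inventories of a scene are pooled and one object appears only once.

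The closest earlier work concerns recovery of the pairing itself, between two databases. On finite alphabets, Cullina et al. (2018) found the critical rate for exact recovery, and Shirani et al. (2019) showed that almost all pairs can be recovered up to the mutual information. Unmatched entries are allowed by Tandon et al. (2020), Galstyan et al. (2022) and Dai et al. (2023), but the loss is still measured on the matching. Long alternating cycles are known to govern a transition in such problems. Ding et al. (2021) and Dai et al. (2023) prove corresponding converses when the weights of different candidate pairs are independent. For weights computed from Gaussian sequences, Kunisky and Niles-Weed (2021) bound the first moment of long cycles, while their lower bounds use transpositions. We know of no earlier sharp threshold for locating the unmatched sequence.

We find this threshold for every target pmf and every symmetric, strictly positive law of a pair. Our main result is the lower bound, a strong converse that applies to all estimators. We then attain the threshold without knowledge of the distributions, in time polynomial in the size of the data at any fixed distance from it. Finally, we evaluate it. Whenever twins are dependent, it is strictly larger than the rate at which the pairing can be recovered exactly. It can also exceed both $D(p_1,p_0)$ and the mutual information between twins.

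Let $\mathcal X$ be an alphabet with $a\ge2$ letters and $p_1$ any pmf on $\mathcal X$. Let $P$ be a pmf on $\mathcal X^2$ with marginal $p_0$, such that
$$P(x,y)=P(y,x)>0\quad\text{for all }x,y. \tag{1}$$
We observe $M+1$ *lines* $X_m=(X_m^1,\dots,X_m^N)\in\mathcal X^N$, where $M$ is even. The target index $t$ and a perfect matching $\pi$ of the other indices are chosen uniformly at random and are not observed. Given $(t,\pi)$, the columns are iid. Within a column, $X_t^n\sim p_1$, each pair $(X_m^n,X^n_{\pi(m)})$ has pmf $P$, and the target and the $M/2$ pairs are independent. The goal is to estimate $t$.

Each distractor is thus still iid $p_0$, and $P=p_0\otimes p_0$ is the original model. Throughout, (1) is assumed, $p_1$ and $P$ are fixed, $M=M(N)\to\infty$, and logarithms are in base 2.

## 2 Known distributions

Let $B$ be the matrix with entries $\sqrt{P(x,y)}$, let $\lambda$ be its largest eigenvalue, and put
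$$J=-2\log\lambda. \tag{2}$$
This is the dependence measure of order $1/2$ of Lapidoth and Pfister (2019).

Maximizing the likelihood jointly over $(t,\pi)$ is a maximum weight matching problem. Call the solution $(\hat t,\hat\pi)$. The cycle computation of Cullina et al. (2018), applied to paths, gives a first bound.

**Theorem 1** *Let $v$ be the vector with entries $\sqrt{p_1(x)}$. For all $N$ and all even $M$,*
$$\mathbb P(\hat t\ne t)\le\sum_{j=1}^{M/2}M^j\left(v^{\top}B^{2j}v\right)^N\le\sum_{j\ge1}\left(M2^{-NJ}\right)^j. \tag{3}$$

For $P=p_0\otimes p_0$, the term $j=1$ of the first sum is the bound of Jedynak and Karakos.

Both $J$ and $D(p_1,p_0)$ are therefore achievable rates. To describe the best one, call a random vector $Z=(Z_0,\dots,Z_k)$ in $\mathcal X^{k+1}$ a *chain of length $k$*. It need not be Markov. Its *links* are $L_i=(Z_{i-1},Z_i)$. A nonempty set $S\subset\{1,\dots,k\}$ is *odd*, or *even*, if all its elements are. With $L_S=(L_i)_{i\in S}$, define
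$$\Delta_S(Z)=\begin{cases}D\big(\mathrm{law}(L_S),P^{\otimes S}\big),&S\text{ odd},\\[2pt] D\big(\mathrm{law}(Z_0,L_S),\mathrm{law}(Z_0)\otimes P^{\otimes S}\big),&S\text{ even},\end{cases} \tag{4}$$
and
$$c(Z)=\max_{S\text{ odd or even}}\frac{\Delta_S(Z)}{|S|},\qquad C_k(p_1,P)=\min_{Z_0\sim p_1}c(Z_0,\dots,Z_k),\qquad C(p_1,P)=\lim_{k\to\infty}C_k(p_1,P). \tag{5}$$
Each $C_k$ is the value of a finite-dimensional convex program. We show in Section 6 that
$$C_k\le C\le C_k+\frac{\log a}{k}, \tag{6}$$
so $C$ can be computed to any accuracy. Closed forms are given in Section 4.

Let $e(M,N)$ be the smallest probability of error among all estimators of $t$, which may use $p_1$ and $P$.

**Theorem 2** *If $M2^{-N(C-\varepsilon)}\to0$ for some $\varepsilon>0$, then*
$$e(M,N)\to0. \tag{7}$$
*If $M2^{-N(C+\varepsilon)}\to\infty$ for some $\varepsilon>0$, then*
$$e(M,N)\to1. \tag{8}$$

To see why chains appear, consider a rival explanation of the data in which another line is the target. It must give line $t$ a partner. The true twin of that partner then needs a new partner, and so on. Let $Z$ have the joint empirical distribution of these lines.

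The even links are true pairs. For even $S$, about $M^{|S|}2^{-N\Delta_S}$ choices of true pairs are expected to show the required pattern. The odd links are the pairs that the rival claims to be true, and the same count tells whether such pairs could occur. Below the rate $C$, every rival fails one of these tests within a bounded number of steps.

Above $C$, arbitrarily long chains pass all the tests. This does not yet prove (8), because a chain leaves an unmatched line at its far end, and that line remembers the chain. The main step, Lemma 3, shows that the clutter erases this memory.

## 3 Unknown distributions

We first need an estimate of $P$ that works when the pairs cannot be identified. Column totals provide one; sums of this kind were used to test for correlation by Zeynep K and Nazer (2022). Let $H_n(x)$ be the number of occurrences of the letter $x$ in column $n$. Put $\bar H=N^{-1}\sum_nH_n$, $\bar p=\bar H/(M+1)$ and
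$$\hat P=\frac1{NM}\sum_{n=1}^N(H_n-\bar H)(H_n-\bar H)^{\top}-\mathrm{diag}(\bar p)+2\,\bar p\,\bar p^{\top}. \tag{9}$$
This matrix is symmetric and its entries sum to one. If some entry is not positive, replace $\hat P$ by the uniform pmf.

Let $\hat p_m$ be the type, or empirical distribution, of line $m$. Fix $k\le M/2$. For distinct indices $m,v_1,w_1,\dots,v_k,w_k$ and $S\subset\{1,\dots,k\}$, let $\tau_S$ be the joint type of $X_m$ and the pairs $(X_{v_i},X_{w_i})$, $i\in S$. The *score* of line $m$ is
$$\sigma_k(m)=\max_{v_1}\min_{w_1}\cdots\max_{v_k}\min_{w_k}\ \max_{S\neq\emptyset}\frac{D(\tau_S,\hat p_m\otimes\hat P^{\otimes S})}{|S|}, \tag{10}$$
where each index must differ from $m$ and from those chosen before it. Our estimator is
$$\tilde t_k=\arg\min_m\sigma_k(m). \tag{11}$$

The score is the value of a game, similar to the local consistency games of Kolaitis and Vardi (2000). A defender claims that $m$ is the target. A challenger names $k$ lines in turn, and the defender must supply a twin for each. The defender pays for the least plausible subfamily of the answers.

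**Theorem 3**

*(a) Let $k$ be fixed. If $M2^{-N(C_{2k}-\varepsilon)}\to0$ for some $\varepsilon>0$, then $\mathbb P(\tilde t_k\neq t)\to0$.*

*(b) Let $k=k(N)\to\infty$, with $k=o(\log N)$ and $k\le M/2$. If $M2^{-N(C-\varepsilon)}\to0$ for some $\varepsilon>0$, then $\mathbb P(\tilde t_k\neq t)\to0$.*

For fixed $k$ and $a$, direct evaluation of (11) takes $O(NM^{2k+1})$ operations. By (6), it reaches every rate below $C-(\log a)/(2k)$.

## 4 Examples

Write $D=D(p_1,p_0)$ and $P_x=P(x,\cdot)/p_0(x)$. For a pmf $Q$ on $\mathcal X^2$, let $I(Q)$ be its mutual information. Let $u$ be the positive unit eigenvector of $B$, and put $p^*(x)=u(x)^2$.

**Theorem 4**

*(a) $\max\{D,J\}\le C\le\max\{D,\ \max_xD(P_x,p_0)\}$.*

*(b) If $\sum_xp_1(x)D(P_x,p_0)>D$, then $C>D$.*

*(c) If $P\neq p_0\otimes p_0$, then $J>0$, and $C=J$ for every $p_1$ in a neighborhood of $p^*$.*

For independent distractors, (a) gives $C=D$. More generally, suppose that $D(P_x,p_0)$ does not depend on $x$. Then the rate of Jedynak and Karakos can be improved if and only if $D<I(P)$. Part (c) says that, near the hardest target $p^*$, changing the target pmf gains nothing, and the rate in Theorem 1 is optimal.

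We can also compare $C$ with the alignment thresholds. Reveal $t$, and split each pair at random between two databases. Even then, Theorem 2 of Cullina et al. (2018) shows that $\pi$ cannot be recovered exactly at rates above $-\frac12\log\operatorname{tr}B^4$. This number is strictly smaller than $J$ unless $P$ is a product.

The mutual information is not an upper bound on $C$ either. Take
$$P=\begin{pmatrix}0.89&0.01\\0.01&0.09\end{pmatrix},\qquad p_1=(0.5,0.5).$$
Then $I(P)<0.47$, $D\simeq0.737$, and the sum in (b) exceeds $1.26$. Hence $C>\max\{D,I(P)\}$.

We next give a family in which the whole curve is explicit. A letter consists of a color and a bit. Colors are independent of each other and of the bits, with a positive pmf $q_0$ for distractors and a pmf $q_1$ for the target. All bits are uniform, and corresponding bits of twins differ with probability $\eta\in(0,1/2)$. Thus $D=D(q_1,q_0)$. Let $h$ and $d$ be the binary entropy and the binary Kullback-Leibler distance.

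**Theorem 5** *In this family,*
$$C=\min_{0\le z\le1}\Big[d(z,\eta)+\max\{D,1-h(z)\}\Big]. \tag{12}$$

The right side is $D+E_r(D)$, where $E_r$ is the random coding exponent of the binary symmetric channel with crossover probability $\eta$; see Gallager (1968). With $z^*=\sqrt\eta/(\sqrt\eta+\sqrt{1-\eta})$, it equals
$$C=\begin{cases}J=1-\log\big(1+2\sqrt{\eta(1-\eta)}\big),&D\le1-h(z^*),\\ D+d(z_D,\eta),&1-h(z^*)\le D\le1-h(\eta),\\ D,&D\ge1-h(\eta),\end{cases}$$
where $z_D\le1/2$ solves $1-h(z_D)=D$.

The table evaluates (12) for $\eta=0.1$ and $q_0=(0.9,0.1)$. The rows $(0.8,0.2)$ and $(0.7,0.3)$ use the pmfs simulated by Jedynak and Karakos. Exact recovery of the pairing is impossible here above the rate $0.279$.

| $q_1$ | independent clutter, $D$ | paired clutter, $C$ |
|---|---|---|
| (0.9, 0.1) | 0 | 0.322 |
| (0.8, 0.2) | 0.064 | 0.322 |
| (0.7, 0.3) | 0.222 | 0.325 |
| (0.6, 0.4) | 0.449 | 0.455 |
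| (0.5, 0.5) | 0.737 | 0.737 |

## 5 Conclusions

When the distractors come in hidden pairs satisfying (1), reliable detection has the sharp critical rate $C(p_1,P)$. Not knowing the distributions does not lower it. The rate reduces to $D(p_1,p_0)$ when twins are only weakly dependent relative to that distance, but it never falls below $J$. We have not treated pmfs $P$ with zeros, groups of more than two lines, or the behavior at the critical rate. We do not know a single-letter expression for $C$ that covers all cases.

## 6 Proofs

We use the standard estimates of the method of types; see Csiszár and Körner (2011), Chapter 2. There are at most $(N+1)^{|\mathcal A|}$ types of sequences in $\mathcal A^N$. Let $y\in\mathcal A^N$ have type $p$, let $\tau$ be a joint type on $\mathcal A\times\mathcal A'$ with first marginal $p$, and let $q$ be a pmf on $\mathcal A'$. Then
$$(N+1)^{-|\mathcal A||\mathcal A'|}\,2^{-ND(\tau,p\otimes q)}\le q^{N}\{z:(y,z)\text{ has type }\tau\}\le2^{-ND(\tau,p\otimes q)}. \tag{13}$$
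A one-letter $\mathcal A$ gives the unconditional version, and a uniform $q$ gives the sizes of these sets.

**Proof of Theorem 1:** If $\hat t\ne t$, the union of $\pi$ and $\hat\pi$ contains a path $t=m_0,m_1,\dots,m_{2j}=\hat t$ whose edges belong alternately to $\hat\pi$ and $\pi$. Replacing the edges of $\hat\pi$ on this path by those of $\pi$ cannot increase the likelihood. Hence
$$p_1^N(X_{m_{2j}})\prod_{i=1}^jP^N(X_{m_{2i-2}},X_{m_{2i-1}})\ \ge\ p_1^N(X_{m_0})\prod_{i=1}^jP^N(X_{m_{2i-1}},X_{m_{2i}}).$$
The right side is the true joint pmf of these lines. Markov's inequality, applied to the square root of the ratio, bounds the probability of this event by $(v^{\top}B^{2j}v)^N\le\lambda^{2jN}$. Given $(t,\pi)$, there are at most $M^j$ such paths. ■

For a chain $Z$, write $D_i=D(\mathrm{law}(L_i),P)$, $I_i=I(Z_{i-1};Z_i)$ and $I_0=0$. The chain rule gives
$$\Delta_S(Z)=\sum_{i\in S}\big[D_i+I(L_i;F_i)\big], \tag{14}$$
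where $F_i$ consists of the links $L_j$ with $j\in S$, $j<i$, together with $Z_0$ if $S$ is even. Note that $F_i$ is a function of $Z_0,\dots,Z_{i-2}$. In particular,
$$c(Z)\le\max_i(D_i+I_{i-1})\quad\text{if $Z$ is Markov}. \tag{15}$$

The proofs of Theorems 2 and 3 rely on three lemmas. The first concerns chains.

**Lemma 1** *Let $Z$ be a chain of length $k\geq1$.*

*(a) For $1\le j\le k$, $\ \sum_{i=1}^j(D_i+I_{i-1})\le j\,c(Z)$.*

*(b) For every $l\ge k$ there is a chain $Z'$ of length $l$, with $Z_0'$ distributed as $Z_0$, such that both $c(Z')$ and*
$$D(\mathrm{law}(L'_l),P)+I(Z'_l;Z'_0,\dots,Z'_{l-1})$$
*are at most $c(Z)+(\log a)/k$.*

*(c) Suppose that $k$ is even, that $\Delta_S(Z)\le r|S|$ for all even $S$, and that $\Delta_S(Z)+I(L_S;Z_k)\le r|S|$ for all odd $S$. Then $C_l(\mathrm{law}(Z_0),P)\le r$ for every $l$.*

**Proof of Lemma 1:** (a) Let $S$ consist of all indices up to $j$ with a given parity. For $i\ge2$ in $S$, $F_i$ contains $Z_{i-2}$, so $I(L_i;F_i)\ge I_{i-1}$. Add (14) over the two parities.

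(b) By (a) and $I_k\le\log a$, some $i\le k$ satisfies $D_i+I_i\le c(Z)+(\log a)/k$. Let $Q=\mathrm{law}(L_i)$. Keep $Z_0,\dots,Z_{i-1}$, and append variables by Markov steps so that the links $L'_i,L'_{i+1},\dots$ have alternately the law $Q$ and its transpose.

Compare the terms of (14) for $Z'$ and $Z$. Those with index below $i$ are unchanged. The term with index $i$ becomes $D_i+I(Z_{i-1};F_i)$, so it does not increase. Every later term is at most $D_i+I_i$, by the Markov property and the symmetry of $P$. This bounds $c(Z')$. The second quantity in (b) equals $D_i+I_i$.

(c) The hypotheses bound $D(\mathrm{law}(L_S),P^{\otimes S})$ plus the information between $L_S$ and an endpoint. The endpoint is the first variable for even $S$ and the last for odd $S$. Reversal exchanges the parities of the links, so the reversed chain satisfies the same hypotheses.

Concatenate copies of $Z$, alternately forward and reversed. Each copy starts at the last variable of the previous one, and is conditionally independent of the past given that variable. Split an odd or even set $S$ into its parts $S_1,S_2,\dots$ in the successive copies.

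If $S$ is even, apply the chain rule from left to right. The information between $L_{S_j}$ and $(Z_0,L_{S_1},\dots,L_{S_{j-1}})$ is at most that between $L_{S_j}$ and the first variable of copy $j$. If $S$ is odd, apply it from right to left. The information between $L_{S_j}$ and the later parts is at most that between $L_{S_j}$ and the last variable of copy $j$. In both cases $\Delta_S\le\sum_jr|S_j|$. ■

Truncating a chain does not increase $c$, so $C_k$ is nondecreasing. Together with Lemma 1(b), this proves (6).

The second lemma is the usual second moment bound for a planted structure. We write $d_{TV}$ for the total variation distance between the laws of two random objects, and $+$ for the union of multisets.

**Lemma 2** *Let $\Pi$ be a Poisson process with positive intensity $\mu$ on a finite set $E$. Let $(\xi_1,\dots,\xi_k)\in E^k$ be independent of $\Pi$, with law $\nu$ and marginals $\nu_S$. Then*
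$$d_{TV}(\Pi,\ \Pi+\xi_1+\dots+\xi_k)^2\le\sum_{S\ne\emptyset}k^{|S|}\max_{e\in E^S}\frac{\nu_S(e)}{\mu^{\otimes S}(e)}.$$

**Proof of Lemma 2:** Split $\Pi$ into independent processes $\Pi_1,\dots,\Pi_k$ of intensity $\mu/k$. The law of $(\Pi_i+\xi_i)_{i\le k}$ has density
$$W=\sum_e\nu(e)\prod_{i=1}^k\frac{k\,\Pi_i(\{e_i\})}{\mu(e_i)}$$
with respect to that of $(\Pi_i)_{i\le k}$. Moreover,
$$\mathbb EW^2=\sum_{e,e'}\nu(e)\nu(e')\prod_{i=1}^k\Big(1+\frac{k\,\mathbf 1\{e_i=e_i'\}}{\mu(e_i)}\Big)=1+\sum_{S\ne\emptyset}k^{|S|}\sum_{e\in E^S}\frac{\nu_S(e)^2}{\mu^{\otimes S}(e)}.$$
The squared distance is at most $\mathbb EW^2-1$. ■

From now on, $\Pi$ is a Poisson process of ordered pairs of lines with intensity $(M/4)P^N$. Let $\mathcal H$ be the multiset of all its lines, with the pairing forgotten. The next lemma says that the law of one additional line can be changed substantially without visible effect.

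**Lemma 3** *Fix $\delta>0$. Let $Q$ be a joint type on $\mathcal X^2$ with all entries at least $2/N$, and let $T\subset\mathcal X^N$ be the type class of its second marginal. Let $U$ be uniform on $T$, and let $V$ have density $f$ with respect to the law of $U$. Both are independent of $\mathcal H$. Assume that*
$$2^{ND(Q,P)}\max\{2^{NI(Q)},\ \max f\}\le M2^{-\delta N}. \tag{16}$$
*Then $d_{TV}(\mathcal H+U,\ \mathcal H+V)\to0$ as $N\to\infty$, uniformly in $Q$ and $f$.*

**Proof of Lemma 3:** We move the unmatched line along alternating paths, as in the Markov chain on matchings studied by Jerrum and Sinclair (1989). The paths have length polynomial in $N$, and we average over all of them.

Let $T'$ be the type class of the first marginal, and $\mathcal T\subset T'\times T$ the class of $Q$. Put
$$\kappa=\frac{|T'||T|}{|\mathcal T|},\qquad g_y(x)=\kappa\,\mathbf 1\{(y,x)\in\mathcal T\},\qquad\Lambda=\frac M4P^N(\mathcal T).$$
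Densities and $L^2$ norms refer to uniform measures. The function $g$ averages to one in each variable, and $\|g_y\|^2=\kappa\le a^N$. Set
$$\ell=N^6,\qquad K=(N+1)\ell,\qquad\beta=\frac{K^2\max\{\kappa,\max f\}}{\Lambda}.$$
By (13) and (16), $\beta\le2^{-\delta N+o(N)}$. We take $N$ large throughout.

*Step 1: mixing.* Let $(Y,X)$ be uniform on $\mathcal T$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. Define $G\varphi(x)=\mathbb E[\varphi(X')\mid X=x]$. The operator $G$ is a positive semidefinite contraction of $L^2(T)$ that maps densities to densities. Its Dirichlet form is
$$\mathcal E(\varphi)=\langle\varphi,\varphi-G\varphi\rangle=\mathbb E\,\mathrm{Var}(\varphi(X)\mid Y).$$

We compare it with transpositions, following Diaconis and Saloff-Coste (1993). Let $s$ exchange columns $i$ and $j$. When $Y^i=Y^j$, the lines $X$ and $sX$ have the same law given $Y$. Hence
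$$\mathbb E\big[(\varphi(X)-\varphi(sX))^2\,\mathbf 1\{Y^i=Y^j\}\big]\le4\mathcal E(\varphi).$$
Every pair of letters occurs at least twice in $(Y,X)$, so $\mathbb P(Y^i=Y^j\mid X)\ge N^{-2}$. Therefore $\|\varphi-\varphi\circ s\|^2\le4N^2\mathcal E(\varphi)$.

An arbitrary permutation $s$ of the columns is a product of at most $N$ transpositions, so it satisfies $\|\varphi-\varphi\circ s\|^2\le4N^4\mathcal E(\varphi)$. Averaging over $s$ gives $\|\varphi\|^2\le2N^4\mathcal E(\varphi)$ when $\varphi$ has mean zero. On such functions, $G$ thus has norm at most $1-1/(2N^4)$. Every density $\varphi$ has $\|\varphi\|^2\le a^N$, and so
$$\|G^j\varphi-1\|^2\le\gamma:=a^Ne^{-N^2}\qquad(j\ge\ell). \tag{17}$$

*Step 2: the weighted number of paths.* Split the restriction of $\Pi$ to $\mathcal T$ into independent Poisson processes $\Pi_1,\dots,\Pi_K$, each with uniform intensity of total mass $\Lambda/K$. Define random linear functionals on $L^2(T)$ by
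$$\psi_0(\varphi)=\varphi(U),\qquad\psi_j(\varphi)=\frac K\Lambda\sum_{(y,x)\in\Pi_j}\psi_{j-1}(g_y)\,\varphi(x).$$
Given $U,\Pi_1,\dots,\Pi_{j-1}$, the variable $\psi_j(\varphi)$ has mean $\psi_{j-1}(G\varphi)$ and variance
$$\frac K\Lambda\cdot\frac1{|\mathcal T|}\sum_{(y,x)\in\mathcal T}\psi_{j-1}(g_y)^2\varphi(x)^2.$$
The law of the construction is invariant under permutations of the columns. Hence $b_j=\mathbb E\,\psi_j(g_y)^2$ does not depend on $y\in T'$. Summing the variances of the martingale $i\mapsto\psi_i(G^{j-i}\varphi)$, we get, for every density $\varphi$, that $\mathbb E\psi_j(\varphi)=1$ and
$$\mathbb E(\psi_j(\varphi)-1)^2=\|G^j\varphi-1\|^2+\frac K\Lambda\sum_{i=0}^{j-1}b_i\,\|G^{j-1-i}\varphi\|^2. \tag{18}$$

We have $b_0=\kappa$, and (18) with $\varphi=g_y$ gives $b_j\le\kappa+\beta\max_{i<j}b_i$. So $b_j\le2\kappa$ for all $j\le K$.

Now let $\ell\le j\le K$, and let $\varphi$ be $g_y$ or $f$. In the terms of (18) with $i<j-\ell$, the squared norm is at most 2 by (17). In the other terms it is at most $\max\{\kappa,\max f\}$. Thus
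$$\mathbb E(\psi_j(\varphi)-1)^2\le\gamma+4\beta+\beta\max_{j-\ell\le i<j}b_i. \tag{19}$$
In particular $b_j\le2+\beta\max_{j-\ell\le i<j}b_i$. By induction on $r$, $b_j\le4+2\kappa\beta^r$ for $r\ell\le j\le K$. Since $\kappa\beta^N\le(a\beta)^N\le1$, we have $b_j\le6$ for $j\ge N\ell$. Applying (19) to $W=\psi_K(f)$ yields
$$\mathbb E(W-1)^2\le\gamma+10\beta. \tag{20}$$

*Step 3: changing the pairing.* With $x_0=U$,
$$W=\Big(\frac K\Lambda\Big)^K\sum_{(y_1,x_1)\in\Pi_1}\cdots\sum_{(y_K,x_K)\in\Pi_K}f(x_K)\prod_{j=1}^Kg_{y_j}(x_{j-1}).$$
For a Poisson process $\Pi'$ of intensity $\mu$ on a finite set, Mecke's formula states that $\mathbb E\sum_{e\in\Pi'}F(e,\Pi')=\sum_e\mu(e)\,\mathbb EF(e,\Pi'+e)$; see Last and Penrose (2017). Applying it once to each $\Pi_j$ gives, for bounded $F$,
$$\mathbb E[W\,F(\mathcal H+U)]=\mathbb E\,F(\mathcal H+\Gamma).$$
Here $\Gamma=x_0+y_1+x_1+\dots+y_K+x_K$ is independent of $\mathcal H$, and its lines have the joint density
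$$f(x_K)\prod_{j=1}^Kg_{y_j}(x_j)\,g_{y_j}(x_{j-1})$$
on $T^{K+1}\times(T')^K$. By (20), $d_{TV}(\mathcal H+U,\mathcal H+\Gamma)\le\sqrt{\gamma+10\beta}$.

Read backward, $\Gamma$ is a Markov chain whose initial line $x_K$ has the law of $V$. Given $x_K,y_K,\dots,x_j$, the pair $(y_j,x_{j-1})$ has density at most $\kappa$ on $\mathcal T$. By Lemma 2 with $k=1$ and $E=\mathcal T$, adding this pair changes the conditional law of $\mathcal H$ by at most $\sqrt{\kappa/\Lambda}$. Removing these pairs in the order $j=1,\dots,K$ gives
$$d_{TV}(\mathcal H+\Gamma,\mathcal H+V)\le K\sqrt{\kappa/\Lambda}\le\sqrt\beta.$$
Both $\beta$ and $\gamma$ tend to zero uniformly. ■

**Proof of Theorem 2:** Statement (7) follows from Theorem 3(b), proved below. We prove (8). Choose $R>C$ and $\delta>0$ such that $M\ge2^{N(R+2\delta)}$ for large $N$.

By Lemma 1(b), there is a chain $Z$ of some even length $2k$, with $Z_0\sim p_1$, such that
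$$c(Z)<R,\qquad D_{2k}+I(Z_{2k};Z_0,\dots,Z_{2k-1})<R. \tag{21}$$
Both quantities are continuous in the law of $Z$. We may therefore assume that the conditional pmf of $(Z_1,\dots,Z_{2k})$ given $Z_0$ is strictly positive.

The type of the target converges to $p_1$ in probability. Given its type, the target is uniform on the type class. It is thus enough to show that every sequence of estimators has vanishing success probability when the target is uniform on the class of $q_N$, for an arbitrary sequence of types $q_N\to p_1$.

By rounding, choose joint types on $\mathcal X^{2k+1}$ with first marginal $q_N$ that converge to the law of $Z$. For large $N$ they satisfy (21), and the law $Q$ of their last link has all entries at least $2/N$. Let $(Y_0,\dots,Y_{2k})$ be uniform on this joint type class and independent of $\mathcal H$. The line $Y_0$ will be the target. By invariance under permutations of the columns, all marginal and conditional laws of this vector are uniform on the corresponding classes, so (13) applies to them.

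We first pass to Poisson clutter. Given the lines of $\mathcal H+Y_0$, add fresh independent pairs until there are $M+1$ lines, shuffle, and run the estimator. If this cannot be done, or if a fresh line is selected, make no selection. For a line $y$ and a multiset $A$, let $\Phi(y,A)$ be the probability that this procedure, applied to $A+y$, selects the distinguished line $y$. With probability tending to one, $\Pi$ has at most $M/2$ pairs. The success probability of the estimator is therefore $\mathbb E\Phi(Y_0,\mathcal H)+o(1)$. We transform this quantity three times.

First, condition on $Y_0$ and insert the even links $(Y_1,Y_2),\dots,(Y_{2k-1},Y_{2k})$ into $\Pi$. By (13) and (21), the bound of Lemma 2 is at most
$$\sum_{S\text{ even}}(4k/M)^{|S|}\,2^{NR|S|+o(N)}\to0. \tag{22}$$
Hence
$$\mathbb E\Phi(Y_0,\mathcal H)=\mathbb E\Phi(Y_0,\ \mathcal H+Y_1+\dots+Y_{2k})+o(1).$$

Second, condition on $Y_0,\dots,Y_{2k-1}$. The density of $Y_{2k}$ on its type class is at most $2^{NI(Z_{2k};Z_0,\dots,Z_{2k-1})+o(N)}$. This mutual information is at least $I_{2k}$, so (21) implies (16) for large $N$. Lemma 3 replaces $Y_{2k}$ by a line $U$ that is independent of everything else:
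$$\mathbb E\Phi(Y_0,\mathcal H)=\mathbb E\Phi(Y_0,\ \mathcal H+U+Y_1+\dots+Y_{2k-1})+o(1).$$

Third, the block $\mathcal B=Y_0+\dots+Y_{2k-1}$ is the union of the odd links. Lemma 2 and the estimate (22), now over odd sets, give $d_{TV}(\mathcal H,\mathcal H+\mathcal B)\to0$. Fix an integer $r$, and insert independent copies $\mathcal B_2,\dots,\mathcal B_r$ one at a time:
$$\mathbb E\Phi(Y_0,\mathcal H)=\mathbb E\Phi(Y_0,\ \mathcal H+U+\mathcal B_2+\dots+\mathcal B_r+Y_1+\dots+Y_{2k-1})+o(1).$$

On the right, the procedure receives $r$ iid blocks together with the independent multiset $\mathcal H+U$. It selects the initial line of each block with the same probability, and that probability is at most $1/r$. Since $r$ is arbitrary, the success probability tends to zero. ■

**Proof of Theorem 3:** We first show that $\hat P\to P$ in probability. The vector $H_n$ is a sum of independent bounded vectors, one for each pair and one for the target. Its covariance matrix is
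$$M\big[\mathrm{diag}(p_0)+P-2p_0p_0^{\top}\big]+O(1).$$
The vectors $(H_n-\mathbb EH_n)/\sqrt M$ are iid, with fourth moments bounded uniformly in $M$. Also $\bar p\to p_0$ in probability. Chebyshev's inequality applied to (9) gives the claim.

In both parts of the theorem we can fix $k_0$ and $\rho$ such that $k\ge k_0$ eventually and
$$\limsup N^{-1}\log M<\rho<C_{2k_0}(p_1,P).$$
Let $r$ be the largest value of $s^{-1}D(\tau,\hat p_t\otimes\hat P^{\otimes s})$, where $1\le s\le k$ and $\tau$ is the joint type of $X_t$ and $s$ distinct true pairs, in any orientation. Let $r_0$ be the same quantity with $P$ in place of $\hat P$. By (13) and a union bound,
$$\mathbb P(r_0>\rho)\le(N+1)^{a^{2k+1}}\sum_{s=1}^k(M2^{-N\rho})^s\to0,$$
because the first factor is $2^{o(N)}$. Moreover $|r-r_0|\le\max|\log(\hat P/P)|$, which tends to zero in probability.

We claim that
$$\tilde t_k\ne t\quad\Longrightarrow\quad C_{2k}(\hat p_t,\hat P)\le r. \tag{23}$$
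For $m=t$, the answers $w_i=\pi(v_i)$ are always legal, so $\sigma_k(t)\le r$. An error thus gives some $m\ne t$ with $\sigma_k(m)\le r$.

Let the defender of $m$ play optimally. The challenger plays $v_1=t$, and then $v_{i+1}=\pi(w_i)$ as long as $\pi(w_i)\ne m$. This move is legal: the indices chosen before $w_i$ are $t$ and complete true pairs, so they do not include $\pi(w_i)$. If $\pi(w_i)=m$, the challenger finishes the game arbitrarily.

Let $j$ be the first $i$ with $\pi(w_i)=m$, or $j=k$ if there is none. Let $Z$ be a chain whose law is the joint type of the lines
$$t,\ w_1,\ \pi(w_1),\ w_2,\ \pi(w_2),\ \dots,\ w_j,\ \pi(w_j),$$
and compute (4) with $\hat P$. The even links are true pairs, so $\Delta_S\le r|S|$ for even $S$. The odd links are pairs of the game. For odd $S$, (10) therefore bounds by $r|S|$ the sum of $\Delta_S$ and the empirical information between these links and line $m$.

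If $j=k$, this gives $c(Z)\le r$. If $j<k$, the last line of the chain is $m$, and Lemma 1(c) applies. In both cases (23) follows.

Finally, $c(Z)$ is jointly continuous in the law of $Z$ and the positive pmf $P$. By compactness, $C_{2k_0}$ is lower semicontinuous at $(p_1,P)$. Fix $\rho'$ strictly between $\rho$ and $C_{2k_0}(p_1,P)$. Since $(\hat p_t,\hat P)\to(p_1,P)$ in probability, with probability tending to one we have
$$r<\rho'<C_{2k_0}(\hat p_t,\hat P)\le C_{2k}(\hat p_t,\hat P).$$
By (23), there is then no error. ■

**Proof of Theorem 4:** (a) Every chain with $Z_0\sim p_1$ has $D_1\ge D$, so $C_k\ge D$ for all $k$. For a pmf $Q$ with marginals $q$ and $q'$, Jensen's inequality gives
$$D(Q,P)+I(Q)=-2\sum_{x,y}Q(x,y)\log\frac{\sqrt{q(x)}\,B(x,y)\sqrt{q'(y)}}{Q(x,y)}\ge-2\log\lambda=J. \tag{24}$$
By Lemma 1(a), $kJ\le kC_k+\log a$. Hence $C\ge J$.

For the upper bound, take the Markov chain with $Z_0\sim p_1$ and transition pmfs $P_x$. It has $D_1=D$, and for $i\ge2$,
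$$D_i+I_{i-1}=D(\mathrm{law}(Z_{i-1}),p_0)+I(Z_{i-2};Z_{i-1})=\mathbb E\,D(P_{Z_{i-2}},p_0).$$
Now apply (15).

(b) Suppose that $C=D$, and take a chain attaining $C_2$. It has $D_1\le D$, which forces $\mathrm{law}(L_1)(x,y)=p_1(x)P_x(y)$. Then
$$D\ge\Delta_{\{2\}}\ge D_2+I_1\ge D(\mathrm{law}(Z_1),p_0)+I_1=\sum_xp_1(x)D(P_x,p_0).$$

(c) If $P$ is not a product, $B$ has rank at least two. Since $\operatorname{tr}B^2=1$, we get $\lambda<1$ and $J>0$.

The pmf $Q^*(x,y)=u(x)B(x,y)u(y)/\lambda$ has both marginals equal to $p^*$ and gives equality in (24). It has rank at least two, so $I(Q^*)>0$ and $D(Q^*,P)<J$. Consider
$$Q_1=(1-\theta)Q^*+\theta\,p^*\otimes p^*+(p_1-p^*)\otimes p^*,$$
whose marginals are $p_1$ and $p^*$. Fix $\theta>0$ small. At $p_1=p^*$, the pmf $Q_1$ is positive, $D(Q_1,P)<J$ by continuity, and $I(Q_1)<I(Q^*)$ by convexity. These three properties persist for $p_1$ near $p^*$. By (15), every Markov chain with link laws $Q_1,Q^*,Q^*,\dots$ then has $c(Z)\le J$. ■

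**Proof of Theorem 5:** Take a chain with independent colors, the first with pmf $q_1$ and the others with pmf $q_0$. Let its bits form an independent, uniformly started Markov chain that flips with probability $z$. Then (15) gives the upper bound in (12).

For the lower bound, fix $0\le\rho<1$ and put
$$E_0(\rho)=\min_z\,[d(z,\eta)+\rho(1-h(z))].$$
Consider any chain of length $k\ge2$ with $Z_0\sim p_1$. Let $V_i$ be the bit of $Z_i$, and $z_i=\mathbb P(V_i\ne V_{i-1})$. Under $P$, the first color, the second bit and the indicator that the bits differ are independent. Writing $H$ for entropy, we obtain
$$D_i\ge D\,\mathbf 1\{i=1\}+d(z_i,\eta)+1-H(V_i),\qquad I_i\ge H(V_i)-h(z_i).$$
It follows that $D_i+\rho I_i\ge D\,\mathbf 1\{i=1\}+E_0(\rho)$. Lemma 1(a) and summation by parts give
$$\frac{c(Z)}{1-\rho}\ge\sum_{i=1}^k\rho^{i-1}(D_i+I_{i-1})\ge\sum_{i=1}^{k-1}\rho^{i-1}(D_i+\rho I_i)\ge D+\frac{1-\rho^{k-1}}{1-\rho}E_0(\rho).$$
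Letting $k\to\infty$ yields $C\ge(1-\rho)D+E_0(\rho)$. By continuity this also holds at $\rho=1$.

The function $d(z,\eta)+(1-\rho)D+\rho(1-h(z))$ is continuous, convex in $z$ and affine in $\rho$. By the minimax theorem, the maximum of our lower bound over $\rho\in[0,1]$ is the right side of (12). ■

## References

[1] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd edition. Cambridge University Press, 2011.

[2] D. Cullina, P. Mittal and N. Kiyavash. Fundamental limits of database alignment. *IEEE International Symposium on Information Theory*, 651–655, 2018. arXiv:1805.03829.

[3] O. E. Dai, D. Cullina and N. Kiyavash. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459, 2023.

[4] P. Diaconis and L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Annals of Probability*, 21, 1993.

[5] J. Ding, Y. Wu, J. Xu and D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. arXiv:2103.09383, 2021.

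[6] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[7] T. Galstyan, A. Minasyan and A. Dalalyan. Optimal detection of the feature matching map in presence of noise and outliers. *Electronic Journal of Statistics*, 16, 2022.

[8] B. C. Geiger, T. Koch, J. Mihaljević and M. Toller. Universal outlier hypothesis testing via mean- and median-based tests. arXiv:2601.00712, 2026.

[9] B. Jedynak and D. Karakos. Finding a needle in a haystack: conditions for reliable detection in the presence of clutter. Manuscript, October 2006.

[10] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 18, 1989.

[11] P. G. Kolaitis and M. Y. Vardi. A game-theoretic approach to constraint satisfaction. *AAAI*, 2000.

[12] D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567, 2021.

[13] A. Lapidoth and C. Pfister. Two measures of dependence. *Entropy*, 21(8):778, 2019.

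[14] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[15] Y. Li, S. Nitinawarat and V. V. Veeravalli. Universal outlier hypothesis testing. *IEEE Transactions on Information Theory*, 60, 2014. arXiv:1302.4776.

[16] F. Shirani, S. Garg and E. Erkip. A concentration of measure approach to database de-anonymization. *IEEE International Symposium on Information Theory*, 2748–2752, 2019.

[17] A. Tandon, V. Y. F. Tan and L. R. Varshney. Bee-identification error exponent with absentee bees. *IEEE International Symposium on Information Theory*, 2020.

[18] L. Wang. Chernoff-Stein-type exponent in testing between two outlier distributions. arXiv:2608.05933, 2026.

[19] Zeynep K and B. Nazer. Detecting correlated Gaussian databases. *IEEE International Symposium on Information Theory*, 2064–2069, 2022.

[20] L. Zhou, Y. Wei and A. Hero. Second-order asymptotically optimal outlier hypothesis testing. arXiv:2009.03505, 2020.
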